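# Higher-Order Interaction Reconstruction from Every Nonstationary Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for reconstructing higher-order interactions from time series rest on an excitation condition, which an autonomous network offers no input to enforce. In this article, we prove that generic networks satisfy this condition along every trajectory not excluded by a simple graphical obstruction. For arbitrary rational couplings with arbitrary weights, and almost every choice of quadratic node dynamics, a trajectory excites all dictionaries of all orders if and only if no source component of the network is at rest. For the higher-order Lotka–Volterra, contagion, and Kuramoto models with generic rates and weights, we prove a corresponding result on strongly connected hypergraphs under mild combinatorial conditions. No null set of initial states is discarded, so the results cover limit cycles and chaotic attractors. We also show that integration windows can destroy excitation only on periodic orbits, and we characterize persistent excitation. The proofs extend Jouanolou's theorem on invariant algebraic sets from fully generic vector fields to networks of prescribed structure.

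## 1. Introduction

Group interactions in ecological, social, and neuronal networks are commonly inferred by regressing observed dynamics on a dictionary of candidate hyperedges [1–3]. Mao et al. [1] recently bounded the errors of differential and integral versions of this regression. Their bounds assume that certain Gram matrices along the true trajectory are positive definite. Some such condition is unavoidable [4], and simulations show that pairwise models can closely imitate higher-order ones [5]. It is therefore natural to ask which networks and which trajectories satisfy it.

Few a priori answers are available. Padoan et al. [6] give a geometric criterion for excitation in autonomous systems, and Tran and Ward [7] obtain recovery from chaos. Boullé et al. [8] prove that either no initial state identifies an analytic model or almost every one does, without deciding between these cases from the network structure. Semenov and Fradkov [9] establish excitation for almost every initial state of conservative polynomial systems that pass a determinant test, and leave dissipative systems open. For dissipative systems, however, data often come from an attractor of measure zero. In the Hopf normal form, for instance, almost every trajectory excites all polynomial dictionaries, but the limit cycle satisfies a quadratic equation.

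A statement about every trajectory requires excluding all invariant algebraic sets of intermediate dimension. Results of this kind include Jouanolou's theorem [10] and its higher-dimensional forms by Coutinho and Pereira [11] and Jaoui [12]. These take all coefficients up to a given degree to be generic, so every possible hyperedge is present. Networks with missing hyperedges or equal weights lie in the set that these theorems leave out. Particular sparse systems, such as the two-species Lotka–Volterra equations [13], have been treated individually.

Here, we give graphical conditions for excitation along every trajectory, in the spirit of structural controllability [14]. Theorem 1 allows any hypergraph and any weights, and requires only two or three generic coefficients per node. Theorem 2 treats the standard forms of the three benchmark models of [1] with generic weights. Theorems 3 and 4 address integration windows and persistent excitation.

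The main observation is that an algebraic relation along a trajectory cannot disappear when hyperedges are switched off. This reduces the problem to networks that can be solved explicitly. Our rank conditions are related to the extactic determinants of [15]. The use of complex time follows the Poincaré–Melnikov method and Ziglin [16], and the passage from near-identity maps to flows is an idea found in Nakai's work [17].

Section 2 states the problem and Section 3 develops the reduction. Section 4 contains the theorems, Section 5 gives examples, and Section 6 discusses limitations.

## 2. Problem Formulation

A hyperedge on the nodes $1,\dots,n$, with $n\ge2$, is a pair $e=(i,\tau)$ with head $i$ and nonempty tail $\tau\not\ni i$. We consider

$$\dot x_i=f_i(x_i)+g_i(x),\qquad g_i(x)=\sum_{e=(i,\tau)\in\mathcal E}b_e\,\varphi_e(x_i,x_\tau).\tag{1}$$

The *influence graph* has an arc $j\to i$, for $j\neq i$, when $g_i$ depends on $x_j$. A *source component* is a strongly connected component with no arc entering from outside. It is *at rest* along a trajectory if all its coordinates are constant.

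Write $x^\tau=\prod_{j\in\tau}x_j$. The standard ecological, contagion, and phase models are

$$\dot x_i=x_i\Big(r_i+a_ix_i+\sum_{e=(i,\tau)}b_ex^\tau\Big),\tag{LV}$$

$$\dot x_i=r_ix_i+(1-x_i)\sum_{e=(i,\tau)}b_ex^\tau,\tag{SIS}$$

$$\dot\theta_i=\omega_i+\sum_{e=(i,\tau)}b_e\sin\Big(\sum_{j\in\tau}\theta_j-|\tau|\theta_i\Big).\tag{K}$$

Model (K) is rational in the variables $x_i=\exp(\mathrm i\theta_i)$.

A *dictionary* is a matrix $F(x)$ whose columns are rational vector fields that are linearly independent over the constants, and are real and finite along the trajectory. For (K), its entries are trigonometric polynomials. Typically there is one column per candidate hyperedge, so that $\dot x=f(x)+F(x)b^\star$. Define

$$Q_T=\int_0^TF(x(t))^\top F(x(t))\,dt,\qquad Q_{T,h}=\int_0^{T-h}I_h(t)^\top I_h(t)\,dt,$$

where $I_h(t)=\int_t^{t+h}F(x(s))\,ds$. Assumptions 3 and 4 of [1] are $Q_T\succ0$ and $Q_{T,h}\succ0$.

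Call a trajectory *rich* if no nonzero polynomial vanishes identically along it. The matrix $Q_T$ is singular exactly when $F(x(t))c\equiv0$ for some $c\ne0$. By analyticity, a trajectory is therefore rich if and only if $Q_T\succ0$ for every dictionary and every horizon $T>0$.

Parameters are *generic* if they are algebraically independent over the field generated by the remaining coefficients of the model. Almost all real parameter vectors are generic. This notion does not involve the initial state, the horizon, or the dictionary.

## 3. Specialization of Trajectories

We work over $\mathbb C$ and write $\dim A$ for the dimension of the Zariski closure of $A$. We use two standard facts repeatedly [18]. In an irreducible variety, the complement of countably many proper subvarieties is dense in the Euclidean topology. If one equation is imposed on an irreducible variety, every component of the result has codimension at most one.

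### 3.1 Thin Sets

Let $H_A(N)$ be the dimension of the space of restrictions to $A$ of polynomials of degree at most $N$. Call $A$ *$(C,d)$-thin* if $H_A(N)\le CN^d$ for all $N\ge1$.

**Lemma 1.**

1. *$\dim A\le d$ if and only if $A$ is $(C,d)$-thin for some $C$.*
2. *If every $A_\nu$ is $(C,d)$-thin, so is the set of limits of sequences $y_\nu\in A_\nu$.*
3. *Let $P_0,\dots,P_s$ be polynomials of degree at most $m$, where $m\geq1$. If $A$ is $(C,d)$-thin, the image of $A\setminus\{P_0=0\}$ under $(P_1/P_0,\dots,P_s/P_0)$ is $(Cm^d,d)$-thin.*

**Proof.** For large $N$, the Hilbert function $H_A(N)$ is a polynomial of degree $\dim A$, which gives the first claim. Also, $H_A(N)$ is the largest size of a nonsingular matrix of monomials of degree at most $N$ evaluated at points of $A$. Nonsingularity is an open condition, which gives the second claim. Clearing denominators bounds the Hilbert function of the image by $H_A(mN)$, which gives the third. ∎

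### 3.2 Switching Off Interactions

Let $X_p=\sum_\alpha p_\alpha Y_\alpha$, with $p$ in a vector space $P$, be a linear family of rational vector fields without poles on a Zariski open set $U\subset\mathbb C^n$. Let $\mathbb K$ be the field generated by the coefficients of the $Y_\alpha$, and assume that $U$ is defined over $\mathbb K$.

The *orbit* $O(x,p)$ consists of the points reached from $x$ by continuing the solution within $U$ along paths in complex time. Every arc of the solution has the same irreducible Zariski closure as the orbit. Its dimension is the transcendence degree of the coordinate functions $x_i(t)$ over $\mathbb C$. Set

$$Z_{C,d}=\{(x,p)\in U\times P:\ O(x,p)\text{ is }(C,d)\text{-thin}\}.$$

The number $H_{O(x,p)}(N)$ is the rank of the matrix of all iterated Lie derivatives, at $x$, of the monomials of degree at most $N$. Hence $Z_{C,d}$ is Zariski closed and defined over $\mathbb K$.

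**Lemma 2.** *Let $p^\circ$ be generic, and let $V\subset U$ be an irreducible variety with $V\times\{p^\circ\}\subset Z_{C,d}$. Let $\mathcal Z$ be an irreducible component of $Z_{C,d}$ containing $V\times\{p^\circ\}$. Then the projection of $\mathcal Z$ is Zariski dense in $P$. For every linear subspace $P'\subset P$, the slice $\mathcal Z\cap(U\times P')$ is nonempty, and each of its components has dimension at least $\dim V+\dim P'$.*

**Proof.** The component $\mathcal Z$ is defined over the algebraic closure $\overline{\mathbb K}$. Its projection contains $p^\circ$ and is therefore dense. Choose $y\in V$ of transcendence degree at least $\dim V$ over the countable field $\overline{\mathbb K}(p^\circ)$. The point $(y,p^\circ)$ shows that $\dim\mathcal Z\ge\dim V+\dim P$.

Scaling $p$ only rescales time, so the connected group $\mathbb C^*$ preserves $Z_{C,d}$ and each of its components. Since $\mathcal Z$ is closed, it contains $(y,0)$. Thus the slice is nonempty. It is cut out of $\mathcal Z$ by $\dim P-\dim P'$ equations, which gives the bound. ∎

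Given a trajectory whose closure $V$ in $U$ has dimension $d$, we choose $C$ so that $V$ is $(C,d)$-thin. Lemma 2 then applies, and "thin" will refer to these constants.

### 3.3 Uncoupled Nodes

Let $\operatorname{rk}\lambda$ be the dimension over $\mathbb Q$ of the span of the entries of a vector $\lambda$. Then $\operatorname{rk}\lambda\le d$ if and only if $\lambda$ lies in a *rational subspace*, meaning one defined by integer linear equations, of dimension at most $d$. There are countably many such subspaces. Hence:

**(A)** If a regular map $\lambda$ on an irreducible variety has $\operatorname{rk}\lambda\le d$ on a nonempty Zariski open set, then its image lies in a single rational subspace of dimension at most $d$.

The linear independence of the functions $t^j\exp(\mu t)$ gives:

**(B)** The functions $\exp(\lambda_it)$ generate a field of transcendence degree $\operatorname{rk}\lambda$, and $t$ is transcendental over this field.

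Finally, let $f$ be a polynomial of degree at most two with discriminant $\lambda^2$, and suppose $f(x)\ne0$. If $\lambda\neq0$, the Möbius function

$$u(y)=\frac{2f(x)+(f'(x)+\lambda)(y-x)}{2f(x)+(f'(x)-\lambda)(y-x)}\tag{2}$$

satisfies $fu'=\lambda u$ and $u(x)=1$. The solution of $\dot y=f(y)$ starting at $x$ is therefore a nonconstant Möbius function of $\exp(\lambda t)$. If $\lambda=0$, it is a nonconstant Möbius function of $t$. In both cases it is single-valued in complex time.

## 4. Excitation Analysis

Theorems 1 and 2 hold for complex as well as real trajectories.

### 4.1 Arbitrary Couplings and Weights

We first fix the coupling $g$ completely. As in (1), we take $g_i=0$ when node $i$ has no incoming arc.

**Assumption 1.** One of the following holds.

- **(a)** The field $g$ is rational, $U$ is the complement of its poles, and $f_i(y)=c_i+r_iy+a_iy^2$ with $(c,r,a)$ generic.
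- **(b)** Each $g_i$ is a polynomial of degree at most one in every $x_j$ with $j\ne i$, $U=(\mathbb C^*)^n$, and $f_i(y)=r_iy+a_iy^2$ with $(r,a)$ generic.

**Theorem 1.** *Under Assumption 1, a trajectory of (1) in $U$ is rich if and only if no source component is at rest. In particular, if the influence graph is strongly connected, every nonstationary trajectory in $U$ is rich.*

**Proof.** A trajectory with a constant coordinate is not rich. Conversely, suppose that the closure $V$ of the trajectory has dimension $d<n$. Consider the family $X_p=f+\varepsilon g$ with $p=(f,\varepsilon)$. Multiplying $(f,1)$ by a number transcendental over all the coefficients gives a generic parameter $p^\circ$ with the same orbits. Let $\mathcal Z$ be given by Lemma 2.

*Step 1: The uncoupled slice.* Let $D$ be the number of local coefficients, namely $3n$ or $2n$. Choose a component $W$ of $\mathcal Z\cap\{\varepsilon=0\}$, so that $\dim W\ge D+d$. Let $S$ be the set of nodes with $f_i(x_i)=0$ throughout $W$, and let $R$ be its complement. A dense open subset of $W$ lies in

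$$\Sigma=\{(x,f):\ x\in U,\ f_i(x_i)=0\text{ exactly for }i\in S\}.$$

For $i\in R$, put $\lambda_i^2=r_i^2-4a_ic_i$ in case (a), and $\lambda_i=r_i$ in case (b). In case (a), the identity $\lambda_i^2=f_i'(x_i)^2-4a_if_i(x_i)$ shows that $f_i$ is freely parametrized by $f_i(x_i)\neq0$, $f_i'(x_i)$, and $\lambda_i^2$. In case (b), it is freely parametrized by $f_i(x_i)\ne0$ and $\lambda_i$. This gives a finite surjective map

$$\pi:\Sigma'\times\mathbb C^R\to\Sigma,$$

where $\Sigma'$ is irreducible of dimension $D$ and the second factor records $\lambda_R=(\lambda_i)_{i\in R}$.

By Section 3.3, $\operatorname{rk}\lambda_R\le d$ on $\pi^{-1}(W)$. By (A), a top-dimensional component of $\pi^{-1}(W)$ lies in $\Sigma'\times L$ for a rational subspace $L$ with $\dim L\le d$. Comparing dimensions yields

$$\dim L=d,\qquad \pi(\Sigma'\times L)\subset W.$$

No coordinate $\lambda_i$ vanishes identically on $L$. Otherwise, by (B), a point with $\operatorname{rk}\lambda_R=d$ would have an orbit of dimension $d+1$.

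For $i\in S$, put $\lambda_i=f_i'(x_i)$. These are free coordinates on $\Sigma'$. Call a point of $\Sigma'\times L$ *typical* if $\operatorname{rk}(\lambda_1,\dots,\lambda_n)=d+|S|$. Typical points are dense, and all their $\lambda_i$ are nonzero.

The image $(x,f,0)$ of a typical point is a limit of points $(x^\nu,f^\nu,\varepsilon_\nu)\in\mathcal Z$ that avoid any prescribed proper subvariety of $\mathcal Z$. In particular, we can take $\varepsilon_\nu\ne0$.

*Step 2: Loops in complex time.* Fix a typical point, and let $\phi_t$ be the flow of $f$. Let $\gamma$ be a closed path in complex time, based at $0$, along which $\phi_t(x)$ stays in $U$. Uncoupled solutions are single-valued. Hence, for $(y,\tilde f,\varepsilon)$ near $(x,f,0)$, the flow of $\tilde f+\varepsilon g$ along $\gamma$ has the form

$$y\mapsto y+\varepsilon M(y,\tilde f,\varepsilon)\tag{3}$$

with $M$ holomorphic. Variation of constants gives

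$$M_i:=M_i(x,f,0)=\oint_\gamma\frac{g_i(\phi_t(x))}{J_i(t)}\,dt,\qquad J_i(t)=\frac{\partial(\phi_t)_i}{\partial x_i}(x).$$

Pass to a subsequence with $\varepsilon_\nu/|\varepsilon_\nu|\to\zeta$. Starting at $x^\nu$, apply (3) with parameters $(f^\nu,\varepsilon_\nu)$ a total of $\lfloor s/|\varepsilon_\nu|\rfloor$ times. All iterates lie in one thin orbit. They also form an Euler scheme, so for small $s\ge0$ they converge to the solution $y(s)$ of

$$y'=\zeta M(y,f,0),\qquad y(0)=x.$$

We may follow each iterate by a further short time $t$. Lemma 1 then shows that the union of the short arcs $t\mapsto\phi_t(y(s))$ has dimension at most $d$.

For small $s$, the nodes of $R$ already give each arc dimension $d$. If a node of $S$ moved on an arc, typicality would make its dimension exceed $d$. Thus $y_i(s)$ remains at the simple zero $x_i$ of $f_i$, and

$$M_i=0\qquad(i\in S).\tag{4}$$

The closures of the arcs are irreducible $d$-dimensional subvarieties of a variety of dimension $d$, so only finitely many of them are distinct. Let $\ell\in\mathbb Z^R$ be orthogonal to $L$, and define $u_i$ by (2). The rational function $u^\ell=\prod_{i\in R}u_i^{\ell_i}$ is constant on each arc. It therefore takes finitely many values along $y(s)$, and so is constant there. Differentiating at $s=0$ gives

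$$\sum_{i\in R}\frac{\ell_i\lambda_iM_i}{f_i(x_i)}=0.\tag{5}$$

By continuity, (4) and (5) hold at every point of $\Sigma'\times L$, for every loop along which the solution stays in $U$.

*Step 3: Propagation along an arc.* We claim that

$$j\in R,\ \ j\to i\quad\Longrightarrow\quad i\in R\ \text{ and }\ \ell_i=0\text{ for every integer }\ell\perp L.\tag{6}$$

Suppose that this fails. Choose values $x_l^*$, $l\ne j$, so that the resulting line in the $x_j$ direction meets $U$ and the restriction $\Gamma(x_j)$ of $g_i$ to it is nonconstant. Choose $\lambda_R\in L$ with no zero entry. For each $l\ne j$, choose $f_l$ vanishing at $x_l^*$, with the prescribed $\lambda_l$ if $l\in R$. For node $j$, take any local field with the prescribed $\lambda_j$ and any nonstationary initial value in $U$. Fix a loop along which this solution stays in $U$.

Moving the coordinates $x_l$, $l\in R\setminus\{j\}$, slightly away from $x_l^*$ produces points of $\pi(\Sigma'\times L)$. If $i\in S$, then (4) gives $M_i=0$ in the limit. If instead $\ell_i\ne0$, multiply (5) by $f_i(x_i)$, let $x_i\to x_i^*$ first, and then let the other coordinates return. Again $M_i=0$.

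At the limit, $J_i(t)=\exp(\kappa t)$ with $\kappa=f_i'(x_i^*)$. The times at which the solution leaves $U$ are discrete, so a loop can encircle any one of them. Consequently,

$$\exp(-\kappa t)\,\Gamma(x_j(t))\ \text{ has no nonzero residue.}\tag{7}$$

In case (b), $\Gamma$ is affine and nonconstant. Taking $a_j\ne0$ gives $x_j(t)$ a simple pole, which contradicts (7).

In case (a), choose a Möbius map $w$ such that $\Gamma\circ w$ has a pole at infinity, and let $\Pi$ be its polynomial part. We may take

$$x_j(t)=w\Big(\alpha+\frac{\beta}{\exp(\lambda_j(t-t_*))-1}\Big),\qquad\beta\ne0,$$

with $t_*$ chosen so that the initial state lies in $U$. Indeed, this function solves a quadratic differential equation with discriminant $\lambda_j^2$. The residue in (7) at $t_*$ equals $\exp(-\kappa t_*)$ times a polynomial in $\beta$ with linear coefficient $\Pi'(\alpha)/\lambda_j$. It is nonzero for suitable $\alpha$ and $\beta$. This proves (6).

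*Step 4: The set $S$ is nonempty.* Suppose $S=\emptyset$. Since $d<n$, there is a nonzero integer vector $\ell\perp L$. By (6), it is supported on nodes without incoming arcs, where $g_i=0$.

Approximate a typical point as in Step 1, and choose the exponents $\lambda_i^\nu\to\lambda_i$. Because $\mathcal Z$ has dense projection, we can arrange that $\delta_\nu=\ell\cdot\lambda^\nu\ne0$, while $\delta_\nu\to0$. Define $u_i^\nu$ by (2) at the $\nu$th point. Along its trajectory,

$$\frac{(u^\nu)^\ell-1}{\delta_\nu}=\frac{\exp(\delta_\nu t)-1}{\delta_\nu}\longrightarrow t.$$

The left side is a rational function of the state with bounded degree. Appending it as a coordinate and applying Lemma 1 shows that the arc $(\phi_t(x),t)$ has dimension at most $d$. This contradicts (B).

*Step 5: The nodes of $S$ are at rest.* By (6), no arc enters $S$ from $R$. Thus $S$ contains a source component and obeys an autonomous equation $\dot x_S=X_{p,S}(x_S)$. It suffices to show that $X_{p,S}$ vanishes on $\mathcal Z$, since $\mathcal Z$ contains $V\times\{p^\circ\}$.

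Otherwise, approximate a typical point by points $(x^\nu,p^\nu)\in\mathcal Z$ with $\delta_\nu=\|X_{p^\nu,S}(x_S^\nu)\|\ne0$. Then $\delta_\nu\to0$. Along their trajectories, put $\eta=(x_S(t)-x_S^\nu)/\delta_\nu$. On a subsequence, the equation for $\eta$ converges locally uniformly to

$$\dot\eta_i=v_i+\lambda_i\eta_i,\qquad\eta(0)=0,\qquad\|v\|=1.$$

The limit arc has coordinates $(\phi_t(x))_R$ and $v_i(\exp(\lambda_it)-1)/\lambda_i$ for $i\in S$. By typicality, its dimension exceeds $d$. But it is a limit of affine images of thin sets, which contradicts Lemma 1. ∎

Case (b) covers (LV) with generic growth and self-limitation, including unweighted and symmetric interaction tensors. It also covers (SIS) with generic recovery and within-group infection terms $\beta_ix_i(1-x_i)$. Case (a) allows Hill and Holling couplings. It also allows any trigonometric polynomial coupling of rotators $\dot\theta_i=\omega_i+\alpha_i\cos\theta_i+\beta_i\sin\theta_i$.

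### 4.2 Benchmark Models

Models (SIS) and (K) have only one local parameter per node, as does (LV) without self-limitation. Generic weights can replace the missing parameters. Let $U=(\mathbb C^*)^n$, let $\mathbf e_i$ be the unit vectors, and let $\mathbf 1_\tau$ be the indicator vector of $\tau$.

**Assumption 2.** The influence graph is strongly connected. The rates $r_i$ or $\omega_i$ and the weights $b_e$, $e\in\mathcal E$, are jointly generic. In (LV), any chosen set of the $a_i$ is zero, and the others are included among the generic parameters.

**Theorem 2.** *Suppose that Assumption 2 holds.*

1. *If the vectors $\mathbf 1_\tau$ of the tails span $\mathbb R^n$, then every nonstationary trajectory of (LV) or (SIS) in $U$ is rich.*
2. *If some node is the head of at least two hyperedges, then every trajectory of (K) is rich unless all its phase differences are constant.*

**Proof.** Let the trajectory have closure $V$ of dimension $d\ge1$, and take $\mathcal Z$ from Lemma 2. When all parameters except the rates vanish, the orbit dimension is the rank of the rate vector. By (A) and Lemma 2, this slice of $\mathcal Z$ is

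$$\bigcup_{L\in\mathcal L}U\times L,$$

where $\mathcal L$ is a finite nonempty set of rational subspaces of dimension $d$.

Fix $L\in\mathcal L$ and $e=(i,\tau)$, and switch on only the weight $b=b_e$. The new slice has a component $W$ such that

$$W\supset U\times L\times\{0\},\qquad\dim W\ge n+d+1.\tag{8}$$

By (A), an irreducible variety of thin pairs with $b=0$ has dimension at most $n+d$. Hence $b\not\equiv0$ on $W$.

*Part 1.* Put $\rho=\mathbf 1_\tau\cdot r$. We claim that $\mathbf e_i\in L$ whenever $\rho\not\equiv0$ on $L$.

For (LV), at points of $W$ with $b\rho\ne0$, the nodes other than $i$ evolve exponentially, and

$$x_i(t)=x_i(0)\exp\Big(r_it+b\,x(0)^\tau\,\frac{\exp(\rho t)-1}{\rho}\Big).$$

This entire function has infinite order. It is therefore transcendental over the field of meromorphic functions of finite order, which contains the other coordinates. Thus $\operatorname{rk}(r_j)_{j\ne i}\le d-1$. By (A) and (8), deleting the $i$th coordinate maps $L$ into a space of dimension at most $d-1$. Hence $\mathbf e_i\in L$.

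For (SIS), regard $W$ as lying in the larger family

$$\dot x_i=r_ix_i+(b'-bx_i)x^\tau,$$

at $b'=b$. The scaling $(x_i,b')\mapsto(sx_i,sb')$ preserves thinness. The closure of the union of the scaled copies of $W$ is irreducible and has dimension $\dim W+1$, because $s=b'/b$ when $b\ne0$. Its slice $b'=0$ therefore has a component satisfying (8). This component consists of thin pairs for a Lotka–Volterra term, so the preceding argument again gives $\mathbf e_i\in L$.

Since the tails span and $d\geq1$, the claim applies to some hyperedge. Once $\mathbf e_j\in L$, it applies to every hyperedge whose tail contains $j$. Strong connectivity gives $L=\mathbb C^n$, so $d=n$.

*Part 2.* Suppose that the phase differences are not all constant. First, $d\ge2$. If $d=1$, the rotated copies $sV$, $s\in\mathbb C^*$, would sweep out a surface of points with $(C,1)$-thin orbits. Lemma 2, applied to this surface, would give an uncoupled slice of dimension at least $n+2$, contrary to (A).

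Put $q=|\tau|$, $m_e=\mathbf 1_\tau-q\mathbf e_i$, and $\rho=m_e\cdot\omega$. Consider the reflection

$$s_e\omega=\omega+\frac2q(m_e\cdot\omega)\,\mathbf e_i.$$

We claim that $s_eL\in\mathcal L$. This is clear if $\rho\equiv0$ on $L$, so assume otherwise. Use the rational linear coordinates $(\omega',\rho)$ on frequency space, where $\omega'=(\omega_j)_{j\ne i}$. In these coordinates, $s_e$ changes the sign of $\rho$.

With only $e$ switched on, $w=\exp(\mathrm i\,m_e\cdot\theta)$ satisfies

$$\dot w=\mathrm i\rho w-\tfrac12qb\,(w^2-1).$$

The discriminant is $-\mu^2$, where $\mu^2=\rho^2-q^2b^2$. By (8), both $\mu^2$ and $\dot w(0)$ are nonzero on a dense open subset of $W$. There $w$ is a nonconstant Möbius function of $\exp(\mathrm i\mu t)$. Since $x_i^q=x^\tau/w$, the orbit dimension is $\operatorname{rk}(\omega',\mu)$.

Adjoin $\mu$ as a coordinate, and choose a component $\widetilde W$ over $W$ that contains the points with $b=0$, $\omega\in L$, and $\mu=\rho$. It has the same dimension as $W$ and maps onto $W$. By (A), on $\widetilde W$ the vector $(\omega',\mu)$ lies in one rational subspace of dimension at most $d$. This subspace contains $L$, so it equals $L$. Therefore

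$$\widetilde W\subset U\times\{(\omega',\mu,\rho,b):\ (\omega',\mu)\in L,\ \ \rho^2-q^2b^2=\mu^2\}.$$

The quadric has rank three, so the right side is irreducible of dimension $n+d+1$. By (8), equality holds. In particular, $\widetilde W$ contains the points with $b=0$ and $\rho=-\mu$. This proves that $s_eL\in\mathcal L$.

The group $G$ generated by the reflections thus permutes the finite set $\mathcal L$. Each reflection fixes the all-ones vector $\mathbf 1$. We need two properties of $G$.

First, a $G$-invariant subspace not contained in $\mathbb C\mathbf 1$ equals $\mathbb C^n$. Indeed, $m_e\cdot\omega=0$ says that the head frequency is the mean of the tail frequencies. By the maximum principle and strong connectivity, the common kernel of the $m_e$ is $\mathbb C\mathbf 1$. So some $m_e$ is nonzero on the subspace, which then contains the unit vector of the head of $e$. This propagates along arcs as in Part 1.

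Second, some element of $G$ has a nontrivial Jordan block on $\mathbb C^n/\mathbb C\mathbf 1$. Take hyperedges $(l,\tau_1)$ and $(l,\tau_2)$ with $i\in\tau_1\setminus\tau_2$, so that $n\ge3$, and take a hyperedge $(i,\tau_3)$. If $l\notin\tau_3$, let $e=(i,\tau_3)$ and $e'=(l,\tau_1)$. Otherwise let $e=(l,\tau_2)$ and $e'=(i,\tau_3)$. In either case, the head $j$ of $e$ lies in the tail $\tau'$ of $e'$, while the head $j'$ of $e'$ does not belong to $e$. Hence

$$s_{e'}s_e\,\mathbf e_{j'}=-\mathbf e_{j'},\qquad s_{e'}s_e\,\mathbf e_j=-\mathbf e_j-\frac2{|\tau'|}\mathbf e_{j'}.$$

The vectors $\mathbf e_j$ and $\mathbf e_{j'}$ are independent modulo $\mathbf 1$, which gives the Jordan block.

Now consider all intersections of one or more members of $\mathcal L$. Among those not contained in $\mathbb C\mathbf 1$, choose $E$ of least dimension. It exists because $d\ge2$.

Suppose that the image of $E$ in $\mathbb C^n/\mathbb C\mathbf 1$ is a line. Its finitely many translates under $G$ span the quotient, by the first property. Every element of $G$ has a positive power that preserves each translate and is therefore diagonalizable on the quotient. This contradicts the second property.

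The image of $E$ thus has dimension at least two. For every $e$, the space $E\cap s_eE$ contains $E\cap m_e^\perp$, which is not contained in $\mathbb C\mathbf 1$. Minimality gives $s_eE=E$. By the first property, $E=\mathbb C^n$, so $d=n$. ∎

Both combinatorial conditions hold for every connected undirected hypergraph with at least two hyperedges, where each member of a hyperedge acts as a head with its own weight. Indeed, the tails of an undirected hyperedge on a node set $A$ span $\mathbb R^A$, and some node lies in two hyperedges.

### 4.3 Integral Formulation

From now on, we describe (K) by its phase differences, so that phase-locked states count as equilibria. Dictionaries are functions of the state without poles on $U$. We write $X$ for the vector field.

**Assumption 3.** The system satisfies either Assumption 1 with a strongly connected influence graph, or the hypotheses of Theorem 2.

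Under this assumption, every nonstationary complex trajectory in $U$ is rich. The next theorem also uses a nondegenerate equilibrium in $U$, which may be complex. If one exists for one parameter value, then one exists on an open set of parameters, and hence for all generic parameters. It exists at $\varepsilon=0$ in Theorem 1. With positive weights, it exists at $r=0$, $x=\mathbf 1$ for (SIS), and at $\omega=\theta=0$ for (K). It is an additional hypothesis only for (LV) with some $a_i=0$.

**Theorem 3.** *Suppose that Assumption 3 holds and that $U$ contains a nondegenerate equilibrium. Fix a dictionary, a horizon $T$, and a nonstationary trajectory $x(t)\in U$, $t\ge0$. If the trajectory is not periodic, then $Q_{T,h}\succ0$ for every $h\in(0,T)$. If it is periodic, the same holds except for finitely many $h$, each a rational multiple of the period.*

**Proof.** Suppose that $Q_{T,h}$ is singular. Then some nonzero function $\Phi$ in the span of the entries of $F$ satisfies

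$$\int_t^{t+h}\Phi(x(s))\,ds=0$$

for $t\in[0,T-h]$, and by analyticity for all $t\ge0$. Thus $\Phi$ is nonconstant, and $\Phi\circ x$ is $h$-periodic with mean zero.

Let $\Psi=(\Phi,X\Phi,\dots,X^N\Phi)$. By the Hilbert basis theorem, we can choose $N$ so that $\Psi(y)=\Psi(y')$ implies equality of all Lie derivatives of $\Phi$ at $y$ and $y'$.

Let $x^*$ be the nondegenerate equilibrium. If $\Psi(y)=\Psi(x^*)$, then $\Phi$ is constant on the trajectory of $y$. That trajectory is not rich, so $y$ is an equilibrium. Hence $x^*$ is isolated in its fiber. By the theorem on fiber dimensions, the fiber through every point of some nonempty Zariski open set is finite.

Our rich trajectory meets this open set at some time $t_0$. All points $x(t_0+jh)$, $j\geq0$, lie in one finite fiber, so two of them coincide. Therefore the trajectory is periodic, and $h$ is a rational multiple $m/q$, in lowest terms, of its minimal period.

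With respect to that period, the Fourier coefficients of $\Phi\circ x$ with index $|j|<q$ vanish. By richness, $\Phi\mapsto\Phi\circ x$ is injective on the finite-dimensional span of the entries of $F$. Finitely many Fourier coefficients therefore determine $\Phi$ in this span. This bounds $q$ and leaves finitely many $h$. ∎

Some exceptions are unavoidable, since $X$ integrates to zero over a full period. The random window lengths used in the algorithm of [1] remove them all. If the integrals of $\Phi\circ x$ over all short windows vanish, then $\Phi\circ x\equiv0$, so the averaged Gram matrix is positive definite on every rich trajectory.

For every nonexceptional window, Theorem 3 supplies the excitation hypothesis of [1, Theorem 2]. Under the regularity and surrogate-accuracy hypotheses of that theorem, the integral least-squares estimator has error $O(\sigma)$ at noise level $\sigma$. Thresholding at half the smallest nonzero weight magnitude then recovers the hypergraph exactly for sufficiently small $\sigma$.

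### 4.4 Persistent Excitation

Write $Q_T(y)$ for the Gram matrix of the trajectory starting at $y$.

**Theorem 4.** *Suppose that Assumption 3 holds, and let $\mathcal K\subset U$ be a compact forward-invariant set of real states. For every dictionary and every $T>0$, there are $c,\kappa>0$ such that*

$$\lambda_{\min}(Q_T(y))\ge c\,\|X(y)\|^\kappa,\qquad y\in\mathcal K.$$

*If the dictionary has more than $n$ columns, a trajectory in $\mathcal K$ satisfies $\inf_{t\ge0}\lambda_{\min}(Q_T(x(t)))>0$ if and only if its closure contains no equilibrium.*

**Proof.** The function $\det Q_T(y)$ is real analytic near $\mathcal K$. By Theorems 1 and 2, it vanishes only where $X$ does. The Łojasiewicz inequality [19] states that if $A$ and $B$ are real analytic and $A^{-1}(0)\subset B^{-1}(0)$, then $|A|\ge c|B|^\kappa$ on each compact set, for some $c,\kappa>0$. Apply it to $\det Q_T$ and $\|X\|^2$. The eigenvalues of $Q_T$ are bounded above on $\mathcal K$, so the stated bound follows, and with it the sufficiency claim.

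Conversely, at an equilibrium $y$, the matrix $Q_T(y)=TF(y)^\top F(y)$ has rank at most $n$. Continuity gives necessity. ∎

## 5. Examples

### 5.1 Ecological Dynamics

Generic growth rates alone do not suffice in Theorem 1. Consider

$$\dot x_i=x_i\Big(r_i-\sum_jx_j\Big)$$

with positive, rationally independent $r_i$. The function $\chi=1-\sum_jx_j/r_j$ satisfies $\dot\chi=-\chi\sum_jx_j$. Off the hyperplane $\chi=0$, the ratios $x_i/\chi$ are multiples of $\exp(r_it)$, so every positive trajectory there is rich. On the attracting simplex $\chi=0$, no trajectory is rich. By Theorem 1, an arbitrarily small generic change of the self-limitation and growth coefficients makes every nonstationary positive trajectory rich.

The spanning condition for (LV) in Theorem 2 cannot simply be dropped either. The system

$$\dot x_1=x_1(r_1+b_1x_2x_3),\qquad\dot x_2=x_2(r_2+b_2x_1),\qquad\dot x_3=x_3(r_3+b_3x_1)$$

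is strongly connected. For generic parameters, it has nonstationary solutions on the curve $x_1=-(r_2+r_3)/(b_2+b_3)$, $x_2x_3=-r_1/b_1$.

### 5.2 Contagion

With identical rates and weights on a vertex-transitive hypergraph, (SIS) preserves the line $x_1=\dots=x_n$. On this line, hyperedges with the same head and order are indistinguishable. With generic rates and weights on any connected undirected hypergraph, every nonstationary positive transient determines all weights from an arbitrarily short noiseless arc. In particular, if a higher-order hyperedge is present, no pairwise SIS model reproduces that arc exactly.

### 5.3 Phase Oscillators

Complete phase locking makes every feature of (K) constant, so $Q_T$ has rank at most $n$. Under the hypotheses of Theorem 2, this is the only obstruction. Frequency locking within clusters, mode locking, and periodic phase slips all leave the full hypergraph identifiable.

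## 6. Conclusion

We have shown that the excitation condition behind higher-order reconstruction follows from network structure and parameter heterogeneity. In the strongly connected networks covered here, every nonstationary trajectory in $U$ determines the interactions of all orders, without external forcing, chaos, or a random initial state.

Three questions remain. First, our constants are not explicit, and a positive definite Gram matrix can still be badly conditioned [20]. The results are therefore consistent with the approximate imitation observed in [5], and they do not certify the particular parameter values simulated in [1]. Second, we have not treated (SIS) and (K) with equal weights and only the rates generic. Third, we do not know whether a window that is not a whole multiple of the period can actually be exceptional in Theorem 3.
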